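# Minimax Confidence Intervals for High-Dimensional Time Series Regression with Feedback and Knowledge Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study confidence intervals for one coefficient of a sparse time series regression, assuming neither strict exogeneity nor a sparse precision matrix. The errors need only be uncorrelated with the current covariates. The covariance matrix has bounded eigenvalues, all moments exist and grow polynomially with their order, and the functional dependence measure has tail sums $O(m^{-\alpha})$, where $0\le\alpha\le1/2$. Let $n$ be the target sample size, $p$ a dimension polynomial in $n$, $s$ the sparsity, and $h$ the $\ell_1$ distance from the target to the auxiliary coefficients. Put $H=\min(h,s/\sqrt n)$. Suppose that $H$ lies between $n^{-1/2}$ and a negative power of $\log n$, and that the longest series has at least $(s/h)^2$ observations. We prove that the minimax length is, up to logarithmic factors,
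$$n^{-1/2}+\min\{(H^2n^{-1-\alpha})^{1/3},\ p\,n^{-1-\alpha}\}.$$
Thus, for $p\ge n$, $\alpha<1/2$ and no auxiliary data, the sparsity boundary for root-$n$ inference is $n^{1/4+\alpha/2}$, up to logarithms, rather than the familiar $n^{1/2}$. Auxiliary series can move this boundary and shorten intervals by a power of $n$. The lower bound holds even for white noise data with Gaussian marginals. The upper bound is attained by a sequential debiasing algorithm that uses only convex programs and thresholding.

**Key words and phrases:** debiased Lasso; feedback; functional dependence; minimax confidence interval; transfer learning

## 1. Introduction

In most observed time series, shocks to the response affect later covariates. This feedback is a difficulty for high-dimensional inference. A debiased estimator learns a correction vector from the covariates, and under feedback that vector is correlated with the errors it multiplies.

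For independent observations the limits of inference are well understood. The debiased Lasso (Zhang and Zhang, 2014; van de Geer et al., 2014) gives root-$n$ intervals when $s\log p\ll\sqrt n$, and Javanmard and Montanari (2014) showed that the precision matrix need not be sparse. Cai and Guo (2017) proved that this condition on $s$ cannot be improved when $s\le p^c$ with $c<1/2$. Bradic et al. (2019) obtained the corresponding boundary under approximate sparsity. Related work on dependent data and auxiliary samples falls into three groups.

1. **Strictly exogenous designs.** Yuan and Guo (2022) treated fixed designs with dependent errors. Liu, Jia and Guo (accepted), our starting point, developed transfer learning under functional dependence. Their method needs no sparsity of the precision matrix, but it requires the errors to be independent of the entire covariate sequence.

2. **Designs with feedback.** Chernozhukov et al. (2021) and Adamek et al. (2023) allow feedback and assume approximately sparse nodewise regressions. Deshpande et al. (2019) use predictable correction vectors in Gaussian autoregressions, subject to an $\ell_1$ constraint. Mikusheva and Sølvsten (2023) show that feedback biases least squares with many regressors, and correct the bias when the feedback is linear and lasts finitely many periods.

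3. **Inference with auxiliary samples.** Building on Li et al. (2022), Tian and Feng (2023) and Li et al. (2024) constructed debiased transfer estimators for independent data. Meng and Li (2026) give lower bounds for honest intervals with heterogeneous sources.

These results leave open whether strict exogeneity and sparsity of the precision matrix can both be dropped under general weak dependence. Liu, Jia and Guo also point out that transfer does not shorten their intervals, and ask for new debiasing methods.

This paper determines the cost of dropping both assumptions, up to logarithms and under the restrictions stated in the abstract. When $\alpha\ge1/2$ there is no cost. When $\alpha<1/2$ a cube-root term appears in the minimax length, although the dependence is still summable. To our knowledge, this is the first lower bound in which short-range dependence changes the sparsity exponent for root-$n$ inference. In the new regime, auxiliary series reduce the order of the optimal length.

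The rate reflects a trade-off. Correcting for only $K$ nuisance covariates leaves a bias of order $H/\sqrt K$. Learning those $K$ corrections from the same series creates a bias of order $Kn^{-1-\alpha}$, even after sample splitting. We show that no procedure escapes this trade-off.

Section 2 gives the model and the algorithm. Section 3 states the minimax theorem and a studentized central limit theorem. Section 4 discusses auxiliary series, and Section 5 concludes. All proofs are in the Supplementary Material that follows.

We write $|\cdot|_q$ for vector norms, $|\cdot|_{\max}$ for the largest absolute entry of a matrix, and $\|\cdot\|_q$ for the $L^q$ norm. The $j$-th unit vector is $e_j$, and $\operatorname{soft}(g,t)$ is coordinatewise soft thresholding at level $t$. Throughout, $n=n_0$, $\ell=\log n$, and $p\le n^{\bar c}$ for a fixed $\bar c$. The constants $c,C$ depend only on $\bar c$, the confidence level and the constants in Conditions 1 and 2. All statements are for sufficiently large $n$.

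## 2. Model and Method

### 2.1 Target and auxiliary regressions

We observe
$$y_i^{(k)}=(x_i^{(k)})^\top w^{(k)}+\epsilon_i^{(k)},\qquad i=1,\dots,n_k,\quad k=0,\dots,M.$$
The target coefficient is $\beta=w^{(0)}\in\mathbb R^p$, and
$$|\beta|_0\le s,\qquad \max_{k}|\beta-w^{(k)}|_1\le h. \tag{2.1}$$
Taking $h=\infty$ covers the case without auxiliary data. Put $N=\max_{k\ge0}n_k$. We omit the superscript when only one series is involved.

### 2.2 Dependence assumptions

Each series satisfies the following conditions, with common constants.

**Condition 1.** *The eigenvalues of $\Sigma=\mathrm E(x_ix_i^\top)$ lie in $[\Lambda^{-1},\Lambda]$, and $\mathrm E(x_i\epsilon_i)=0$.*

**Condition 2.** *The vector $z_i=(x_i^\top,\epsilon_i)^\top=G(\dots,\eta_{i-1},\eta_i)$ is centered and has all moments, where the $\eta_i$ are i.i.d. Let $z_i'$ be obtained by replacing $\eta_0$ with an independent copy, and let $\phi_{i,q}=\sup_{|v|_2=1}\|v^\top(z_i-z_i')\|_q$. Then*
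$$\sum_{i\ge m}\phi_{i,q}\le Lq^{\nu}(m+1)^{-\alpha}\qquad\text{for all }m\ge0,\ q\ge2.$$

We fix $\nu\ge1/2$, $\Lambda\ge10$, and $L$ larger than an absolute constant. We take $\alpha\in[0,1/2]$, since faster decay is covered by $\alpha=1/2$.

Condition 2 uses the dependence measure of Wu (2005). With $\alpha=0$, it is the moment and dependence assumption in Theorem 1(ii) of Liu, Jia and Guo. Here, however, covariates and errors may share innovations. Lagged responses, serially correlated errors and misspecified linear projections are therefore allowed. The series need not be mutually independent, and their covariance matrices may differ.

### 2.3 Debiasing by sequential correction

Let $R=\lceil\ell^2\rceil$ and $m=\lfloor n/\ell^3\rfloor$. Divide the target sample, in time order, into blocks $T,I_0,I_1,\dots,I_R$, with a gap of $m$ observations before each $I_r$. Every block except $I_0$ has length $m$, so $|I_0|/n\to1$. For a block $I$, define
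$$\widehat\Sigma_I=|I|^{-1}\sum_{i\in I}x_ix_i^\top,\qquad \zeta_I=|I|^{-1}\sum_{i\in I}x_i\epsilon_i.$$

**Algorithm 1: Sequentially corrected estimator**

*Input:* a coordinate $j$, a pilot estimator $\widehat\beta$, and a tolerance $\mu\in(0,1]$.

*Step 1.* Set $\widehat u^{(0)}=0$. For $r=1,\dots,R$, compute
$$\widehat u^{(r)}=\arg\min_u\Big\{\tfrac12u^\top\widehat\Sigma_Tu-e_j^\top u+\mu|u|_1+\tfrac12|u-\widehat u^{(r-1)}|_2^2\Big\}. \tag{2.2}$$
Put $u_0=\widehat u^{(R)}$ and $g_0=e_j-\widehat\Sigma_{I_0}u_0$.

*Step 2.* For $r=1,\dots,R$, set
$$u_r=\Lambda^{-1}\operatorname{soft}\{g_{r-1},(2r+1)\mu\},\qquad g_r=g_{r-1}-\widehat\Sigma_{I_r}u_r.$$

*Step 3.* Return
$$\widehat\beta_j^{\rm db}=\widehat\beta_j+\sum_{r=0}^R|I_r|^{-1}\sum_{i\in I_r}u_r^\top x_i\,(y_i-x_i^\top\widehat\beta).$$

Substituting the model gives
$$\widehat\beta_j^{\rm db}-\beta_j=g_R^\top(\widehat\beta-\beta)+\sum_{r=0}^Ru_r^\top\zeta_{I_r}. \tag{2.3}$$

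Step 1 is the proximal point method (Rockafellar, 1976). It keeps $u_0$ close to a deterministic vector without any restricted eigenvalue condition. Step 2 uses each new block to remove the bias left by earlier blocks. Recursive bias reduction with predictable weights is due to Deshpande et al. (2018, 2019), and the use of fresh blocks recalls the golfing scheme of Gross (2011). The rising thresholds keep the corrections small in $\ell_1$, which controls their correlation with later errors.

Our default pilot is the Lasso on the target if $h\ge s/\sqrt n$, and on the longest series otherwise. For a series of length $n'$, it minimizes $|y-Xw|_2^2/(2n')+2\lambda'|w|_1$, with $\lambda'=\ell^{2\nu+4}/\sqrt{n'}$.

## 3. Theoretical results

### 3.1 The minimax length

Fix $a\in(0,1/2)$. An interval for $\beta_j$ is *honest* if its coverage is at least $1-a$ under every law satisfying (2.1) and Conditions 1 and 2. Let $\mathcal L$ be the infimum, over honest intervals, of the largest expected length. Define
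$$H=\min(h,s/\sqrt n),\qquad \omega=n^{-1-\alpha},\qquad \rho=\min\{(H^2\omega)^{1/3},\ p\,\omega\}.$$

**Theorem 1.** *Suppose that $n^{-1/2}\le H\le1$.*

*(i) For any number and any lengths of the auxiliary series,*
$$\mathcal L\ge c\,(n^{-1/2}+\ell^{-7}\rho).$$
*This remains true if coverage is required only when the series are mutually independent, each $z_i$ is Gaussian, and $\mathrm E(z_iz_t^\top)=0$ for $i\ne t$. The expected length is this large under some law with i.i.d. Gaussian observations.*

*(ii) There is a constant $C_0$ such that, if $H\le\ell^{-C_0}$ and $s\le h\sqrt N$, then*
$$\mathcal L\le Cn^{-1/2}+\ell^{C}\rho.$$
*An interval centered at the output of Algorithm 1 attains this bound.*

The condition $s\le h\sqrt N$ is automatic when $h\ge s/\sqrt n$. Otherwise it says that the estimation error in the longest series does not exceed that series' distance from the target.

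**Corollary 1.** *Let $\alpha<1/2$, $p\ge n$ and $h\ge n^{-1/2}$. If $H\ge\ell^{11}n^{-1/4+\alpha/2}$, then $\sqrt n\,\mathcal L\to\infty$. If $H\le\ell^{-C}n^{-1/4+\alpha/2}$ and $s\le h\sqrt N$, then $\mathcal L\asymp n^{-1/2}$.*

Indeed, $\rho=(H^2\omega)^{1/3}$ when $p\ge n$ and $H\le1$, and $\mathcal L$ is nondecreasing in $h$. Without auxiliary data, the boundary is $s=n^{1/4+\alpha/2}$ up to logarithms. For $\alpha=1/2$, Theorem 1 gives $\mathcal L\asymp n^{-1/2}$ whenever $s\le\ell^{-C}\sqrt n$.

**Remark 1.** The term $\rho$ is caused by feedback. Suppose that the target errors are independent of the covariate sequence. Following Javanmard and Montanari (2014), minimize $u^\top\widehat\Sigma u$ subject to $|\widehat\Sigma u-e_j|_\infty\le\Lambda\ell^{2\nu+4}n^{-1/2}$, using the whole target sample. By Lemma 1(i) below, $\Sigma^{-1}e_j$ is feasible with probability tending to one. Conditioning on the covariates then gives a stochastic term $O_P(n^{-1/2})$, and the bias is at most $\ell^CHn^{-1/2}$. So the length is $O(n^{-1/2})$ throughout the range of Theorem 1(ii).

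**Remark 2.** In the lower bound, every single observation follows the textbook Gaussian linear model, and all serial correlations vanish. The obstruction lies in higher moments. It can also occur with $p\ll n$, as soon as $p$ exceeds $n^{1/2+\alpha}$ by a logarithmic factor.

### 3.2 Expansion of the debiased estimator

Define the deterministic vector
$$u^\circ=\arg\min_u\{\tfrac12u^\top\Sigma u-e_j^\top u+\mu|u|_1\}.$$
Its optimality conditions give $|e_j-\Sigma u^\circ|_\infty\le\mu$ and $u^{\circ\top}\Sigma u^\circ\le u_j^\circ$. Hence $(1-\mu)/\Lambda\le|u^\circ|_2\le\Lambda$.

**Theorem 2.** *Let the target satisfy Conditions 1 and 2. Put $C_*=4\nu+15$ and $K=\min(p,\mu^{-2})$, and suppose that*
$$\ell^{C_*}\max(n^{-1/2},K\omega)\le\mu\le1. \tag{3.1}$$
*With probability $1-O(n^{-1})$, simultaneously for all pilots,*
$$|\widehat\beta_j^{\rm db}-\beta_j-u^{\circ\top}\zeta_{I_0}|\le3R\mu|\widehat\beta-\beta|_1+\ell^{C_*}(\sqrt K/n+K\omega).$$

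The pilot may depend on the target sample in any way. In particular, the Trans-Lasso of Li et al. (2022) can be used.

### 3.3 A studentized statistic

For $i\in I_0$, let $\widehat\psi_i=u_0^\top x_i(y_i-x_i^\top\widehat\beta)$. Define the banded variance estimator
$$\widehat\sigma^2=|I_0|^{-1}\sum_{i,t\in I_0:\ |i-t|\le\ell}\widehat\psi_i\widehat\psi_t.$$

**Theorem 3.** *Let the target satisfy Conditions 1 and 2 with $\alpha>0$. Suppose that the long-run covariance matrix of $x_i\epsilon_i$ has smallest eigenvalue at least $\Lambda^{-1}$. There are constants $C_1,C_2$ such that, if $\mu=\ell^{C_1}n^{-1/4-\alpha/2}$ and*
$$\mathbb P\big(|\widehat\beta-\beta|_1\le\ell^{-C_2}n^{-1/4+\alpha/2}\big)\to1,$$
*then $\sqrt n(\widehat\beta_j^{\rm db}-\beta_j)/\widehat\sigma\to N(0,1)$ in distribution, along every sequence of such laws.*

This choice of $\mu$ does not involve $s$ or $h$. By (S3) below, the default pilot qualifies in the root-$n$ region of Corollary 1, after its constant $C$ is enlarged.

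## 4. The contribution of auxiliary series

For $h\ge n^{-1/2}$, Theorem 1(i) shows that no interval can be shorter in order than $n^{-1/2}$. Under feedback, however, the target alone may fall short of this rate, and transfer can close the gap.

For example, take $\alpha=0.1$, $p\ge n$ and $s=n^{0.45}$. The optimal length from the target alone is $n^{-0.4}$, up to logarithms. One auxiliary series with $h=n^{-1/4}$ and $N=n^{1.4}$ reduces it to order $n^{-1/2}$.

Liu, Jia and Guo require $\sqrt n\,h^2\to0$, among other conditions, for asymptotic normality. At $\alpha=0$, Corollary 1 identifies this same power as the boundary for transfer once their independence assumption is removed.

An auxiliary series can also help when its coefficients are unrelated to the target.

**Proposition 1.** *Suppose that Conditions 1 and 2 hold and $s\le\ell^{-C}\sqrt n$. Let one auxiliary series be independent of the target, with $\Sigma^{(1)}=\Sigma^{(0)}$ and $n\le n_1\le n^2$. Over this class, with $w^{(1)}$ unrestricted, there is an interval with coverage $1-a$ and length at most*
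$$Cn^{-1/2}+\ell^C s\,n^{-1/2}n_1^{-(1+\alpha)/3}.$$

With $n_1=n$, root-$n$ inference becomes possible for $s$ up to $n^{(1+\alpha)/3}$, apart from logarithms. This exceeds $n^{1/4+\alpha/2}$ for every $\alpha<1/2$. Doubling the target sample would leave the exponent unchanged, so the gain comes from independence. For the value of covariance information with independent data, see Javanmard and Montanari (2018).

## 5. Conclusion

Without strict exogeneity or a sparse precision matrix, the decay rate of dependence determines how much sparsity root-$n$ inference requires. The transition is at $\alpha=1/2$. Below it, the minimax length contains a cube-root term, which auxiliary series can reduce or remove.

Several questions remain. Our logarithmic factors are not sharp, and the block sizes in Algorithm 1 are asymptotic choices that we have not tested numerically. We have not treated finitely many moments, or determined the minimax length when $s>h\sqrt N$. The lower bound uses feedback at lags of order $n$, and it makes no claim about smaller classes such as those with martingale difference scores.

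## Supplementary Material

### S1. Concentration after a gap

Let $W_i$ be a scalar stationary function of $(\dots,\eta_{i-1},\eta_i)$, with dependence measures $\delta_{t,q}=\|W_t-W_t'\|_q$. Put $W_i^{[t]}=\mathrm E(W_i\mid\eta_{i-t},\dots,\eta_i)$ and $W_i^{[-1]}=\mathrm EW_i$.

For fixed $t$, the variables $W_i^{[t]}-W_i^{[t-1]}$ are martingale differences in reverse time, with $L^q$ norm at most $\delta_{t,q}$. Martingale differences satisfy $\|\sum Y_i\|_q^2\le(q-1)\sum\|Y_i\|_q^2$ for $q\ge2$ (Rio, 2009). Summing over lags, as in Liu and Lin (2009), gives for every block $I$
$$\Big\||I|^{-1}\sum_{i\in I}(W_i-W_i^{[t]})\Big\|_q\le(q/|I|)^{1/2}\sum_{t'>t}\delta_{t',q}. \tag{S1}$$

Taking $|I|=1$ and $t=-1$ shows that $\|v^\top z_i\|_q\le Lq^{\nu+1/2}$ for unit $v$. The triangle inequality in place of Rio's inequality improves this to $Lq^\nu$. Now let $W_i=(u^\top z_i)(v^\top z_i)$ for unit vectors $u,v$. By Hölder's inequality, $\delta_{t,q}\le2L(2q)^\nu\phi_{t,2q}$. The right side of (S1) is therefore at most
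$$Cq^{2\nu+1/2}|I|^{-1/2}(t+2)^{-\alpha}. \tag{S2}$$

Define
$$\lambda=\ell^{2\nu+4}n^{-1/2},\qquad\tau=\lambda n^{-\alpha},\qquad \mathcal E_I(u)=\max\{|(\widehat\Sigma_I-\Sigma)u|_\infty,\ |u^\top\zeta_I|\}.$$

**Lemma 1.** *Let $I$ be a block with $|I|\ge m$. Each of the following holds with probability $1-O(n^{-2})$.*

*(i) If $u$ is deterministic, then $\mathcal E_I(u)\le\lambda|u|_2$.*

*(ii) If $u$ is determined by the innovations up to time $t_0=\min I-m-1$, then $\mathcal E_I(u)\le\lambda|u|_2+\tau|u|_1$.*

*Proof.* Take $q=(2\bar c+2)\ell$. A random variable exceeds $e$ times its $L^q$ norm with probability at most $n^{-2\bar c-2}$. Part (i) follows from (S2) with $t=-1$ and a union bound over $p+1$ coordinates.

For (ii), replace all innovations up to time $t_0$ by independent copies, obtaining a process $z^*$. This process has the law of $z$ and is independent of $u$. So (i) applies to $z^*$, conditionally on $u$.

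For $i\in I$, each entry of $z_iz_i^\top$ has the same approximation $W_i^{[m]}$ as the corresponding entry of $z_i^*z_i^{*\top}$. By (S2) with $t=m$ and a union bound,
$$\Big||I|^{-1}\sum_{i\in I}(z_iz_i^\top-z_i^*z_i^{*\top})\Big|_{\max}\le\tau$$
with probability $1-O(n^{-2})$. Passing from $z^*$ to $z$ therefore changes $\mathcal E_I(u)$ by at most $\tau|u|_1$. ∎

### S2. Proof of Theorem 2

Let $\bar u^{(r)}$ be the iterates of (2.2) with $\Sigma$ in place of $\widehat\Sigma_T$. We work on the event where Lemma 1(i) holds for $(T,\bar u^{(r)})$ and $(I_0,u^\circ)$, and Lemma 1(ii) holds for $(I_0,u_0-u^\circ)$ and $(I_r,u_r)$, for $1\le r\le R$. This event has probability $1-O(n^{-1})$.

Put $\varepsilon_n=R\lambda^2\sqrt K+R^2\tau\lambda K$. Condition (3.1) and $\sqrt K\le1/\mu$ give $R\lambda=o(\mu)$ and $\varepsilon_n=o(\mu)$.

*Step 1: the population iterates.* The objective defining $u^\circ$ is $\Lambda^{-1}$-strongly convex. Its proximal map fixes $u^\circ$ and contracts by the factor $(1+\Lambda^{-1})^{-1}$. Hence
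$$|\bar u^{(r)}-u^\circ|_2\le\Lambda(1+\Lambda^{-1})^{-r},\qquad|\bar u^{(r)}|_2\le2\Lambda.$$
The optimality condition is
$$\mu\bar\sigma^{(r)}=e_j-\Sigma\bar u^{(r)}-\bar u^{(r)}+\bar u^{(r-1)},$$
where $\bar\sigma^{(r)}$ is a subgradient of $|\cdot|_1$ at $\bar u^{(r)}$. The right side has bounded Euclidean norm. Thus the set $J_r=\{k:|\bar\sigma_k^{(r)}|>1/2\}$ has at most $CK$ elements. It contains the support of $\bar u^{(r)}$.

*Step 2: stability.* Let $d_r=\widehat u^{(r)}-\bar u^{(r)}$, and let $\widehat\sigma^{(r)}$ be the subgradient in the sample optimality condition. Subtracting the two conditions gives
$$d_r+\widehat\Sigma_Td_r+\mu(\widehat\sigma^{(r)}-\bar\sigma^{(r)})=d_{r-1}-(\widehat\Sigma_T-\Sigma)\bar u^{(r)}.$$
The last term has supremum norm at most $2\Lambda\lambda\le\mu/4$. Each product $(\widehat\sigma_k^{(r)}-\bar\sigma_k^{(r)})d_{r,k}$ is nonnegative, and it is at least $|d_{r,k}|/2$ for $k\notin J_r$. Taking the inner product with $d_r$ yields
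$$|d_r|_2^2+\frac\mu4|d_{r,J_r^c}|_1\le(|d_{r-1}|_2+C\lambda\sqrt K)\,|d_r|_2.$$
By induction, $|d_r|_2\le Cr\lambda\sqrt K$. It follows that $|d_{R,J_R^c}|_1\le CR^2\lambda^2K/\mu$ and $|d_{R,J_R}|_1\le CR\lambda K$.

Since $R\ge\ell^2$, the quantity $|\bar u^{(R)}-u^\circ|_1$ is smaller than every power of $n^{-1}$. So $d=u_0-u^\circ$ satisfies
$$|d|_2\le CR\lambda\sqrt K,\qquad|d|_1\le CR^2\lambda K,\qquad\mathcal E_{I_0}(d)\le C\varepsilon_n.$$

*Step 3: the corrections.* Let $D_r=|\operatorname{soft}\{g_r,2(r+1)\mu\}|_2$. This is the Euclidean distance from $g_r$ to the cube of radius $2(r+1)\mu$. We have
$$g_0=(e_j-\Sigma u^\circ)-(\widehat\Sigma_{I_0}-\Sigma)(u^\circ+d)-\Sigma d.$$
The first two terms have total supremum norm at most $\mu+\Lambda\lambda+C\varepsilon_n\le2\mu$. Hence $D_0\le\Lambda|d|_2\le CR\lambda\sqrt K$.

Suppose that $D_{r-1}\le D_0$, and put $v=\Lambda u_r$. The inequality $(t-\mu)_+\le t^2/\mu$ gives
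$$|v|_2\le D_{r-1},\qquad|v|_1\le D_{r-1}^2/\mu\le CR^2\lambda K.$$
Therefore $\mathcal E_{I_r}(u_r)\le C\varepsilon_n\le\mu$. Now write
$$g_r=(g_{r-1}-v)-(\widehat\Sigma_{I_r}-\Sigma)u_r+(\mathrm I-\Sigma/\Lambda)v.$$
The first two terms have total supremum norm at most $(2r+2)\mu$. The last has Euclidean norm at most $(1-\Lambda^{-2})D_{r-1}$. Thus $D_r\le(1-\Lambda^{-2})D_{r-1}$, which completes the induction.

Consequently $|g_R|_\infty\le2(R+1)\mu+D_R\le3R\mu$. Also,
$$|d^\top\zeta_{I_0}|+\sum_{r=1}^R|u_r^\top\zeta_{I_r}|\le CR\varepsilon_n\le\ell^{C_*}(\sqrt K/n+K\omega).$$
Substitution into (2.3) proves the theorem. ∎

### S3. Proof of Theorem 1(ii)

We first bound the default pilot by the usual Lasso argument (Bickel et al., 2009). Its series has length $n'$ and coefficient $w$, with $s/\sqrt{n'}\le H$ and $|w-\beta|_1\le H$. By (S2), both $|\zeta|_\infty$ and $|\widehat\Sigma-\Sigma|_{\max}$ are at most $\lambda'$ for this series, with probability $1-O(n^{-2})$.

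Let $S$ be the support of $\beta$ and $v=\widehat\beta-w$. The basic inequality is
$$\tfrac12v^\top\widehat\Sigma v\le\lambda'(3|v_S|_1-|v_{S^c}|_1+4H).$$
If $|v_S|_1\le H$, then $|v|_1\le8H$. Otherwise $|v|_1\le8|v_S|_1\le8\sqrt s|v|_2$, and
$$(\Lambda^{-1}-64s\lambda')|v|_2^2\le v^\top\widehat\Sigma v\le14\lambda'\sqrt s|v|_2.$$
For large $C_0$ we have $s\lambda'\to0$, so $|v|_1\le Cs\lambda'$. In both cases,
$$|\widehat\beta-\beta|_1\le\ell^{2\nu+5}H. \tag{S3}$$

Choose $\mu=\ell^{C_*+1}(n^{-1/2}+\rho/H)$. Since $\rho/H\le(\omega/H)^{1/3}\le n^{-1/6}$, we have $\mu\le1$. We also have $K\omega\le\rho$. This is immediate if $\rho=p\omega$. Otherwise it follows from $\mu\ge(\omega/H)^{1/3}$. As $H\le1$, condition (3.1) holds.

Theorem 2 and (S3) bound the remainder by
$$\ell^C(Hn^{-1/2}+\rho)+\ell^{-1}n^{-1/2},$$
where $C$ does not depend on $C_0$. For large $C_0$ this is $\ell^C\rho+o(n^{-1/2})$. By (S2), $\|u^{\circ\top}\zeta_{I_0}\|_2\le Cn^{-1/2}$. Chebyshev's inequality now gives an honest interval of the stated length. ∎

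### S4. Proof of Theorem 1(i)

Take $j=1$. In every law below, the auxiliary series are independent of each other and of the target, and consist of i.i.d. standard Gaussian data with zero coefficients. They carry no information, and the similarity constraint becomes $|\beta|_1\le h$.

Comparing i.i.d. Gaussian models with $\beta=0$ and $\beta=cn^{-1/2}e_1$ gives $\mathcal L\ge c'n^{-1/2}$ by Pinsker's inequality. We may therefore assume $\rho\ge\ell^7n^{-1/2}$. In this section, set
$$K=\lfloor\rho/\omega\rfloor-1,\qquad\Delta=\ell^{-6}\rho,\qquad\kappa=\Delta/K.$$
The definition of $\rho$, together with $H\le1$ and $\alpha\le1/2$, gives
$$\sqrt n\le K\le\min(n,p-1),\qquad\rho\sqrt K\le H,\qquad\kappa\le2\ell^{-6}\omega,\qquad\Delta\ge\ell n^{-1/2}. \tag{S4}$$
In particular, $H\sqrt n\to\infty$.

We construct a process with feedback and $\beta_1\approx0$ that is indistinguishable from i.i.d. data with $\beta_1\approx-\Delta$.

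*Step 1: a causal process with prescribed conditional covariance.* Let $f_i=(v_i,y_i)$, $i\in\mathbb Z$, be i.i.d. $N(0,\mathrm I_2)$. Let $\bar v_i,\bar y_i$ be these variables clipped to $[-\ell,\ell]$. Define
$$Q_{it}=\kappa(\bar v_i\bar y_t+\bar y_i\bar v_t+\Delta\bar y_i\bar y_t)\quad\text{if }0<|i-t|<n,$$
and $Q_{it}=0$ otherwise. Then $|Q|_{\max}\le\bar\kappa:=3\kappa\ell^2$, and $\vartheta:=n\bar\kappa\le6\ell^{-4}n^{-\alpha}$.

**Lemma 2.** *There is a stationary sequence $\xi_i\in\mathbb R^K$, causal in i.i.d. innovations that include $f_i$, with the following properties. Given $f$, its $K$ coordinate sequences are independent and centered Gaussian, with covariance $\mathrm I+Q$. Moreover, $(f_i,\xi_i)$ satisfies Condition 2 with $\nu=1/2$ and an absolute constant $L$.*

*Proof.* Consider matrices $A$ indexed by $\mathbb Z^2$ with $|A|_{\max}\le2\bar\kappa$ and $A_{it}=0$ unless $0\le i-t<n$. Let $\mathcal H$ keep the strictly lower triangular part of a matrix and half of its diagonal. For two such matrices,
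$$|AA^\top|_{\max}\le4\vartheta\bar\kappa,\qquad|AA^\top-A'A'^\top|_{\max}\le4\vartheta|A-A'|_{\max}.$$
Also, $(AA^\top)_{it}=0$ when $|i-t|\ge n$. Hence $A\mapsto\mathcal H(Q-AA^\top)$ is a contraction of this set into itself. Its fixed point satisfies
$$(\mathrm I+A)(\mathrm I+A)^\top=\mathrm I+Q.$$
Iterating from zero shows that row $i$ of $A$ is a measurable function of $(f_t)_{t\le i}$, and that this function commutes with time shifts.

Take i.i.d. vectors $\chi_i\sim N(0,\mathrm I_K)$, independent of $f$, and put
$$\xi_i=\chi_i+\sum_tA_{it}\chi_t.$$
This sequence has the stated conditional law. Since $Q_{ii}=0$, each $(f_i,\xi_i)$ is standard Gaussian.

Now replace $(f_0,\chi_0)$ by an independent copy, and let $A'$ be the resulting matrix. Put $S_i=\sum_t|A_{it}-A'_{it}|$. By causality, $S_i=0$ for $i<0$. For $i\ge1$ and $t\ne0$, the entry $Q_{it}$ is unchanged. The fixed point equation then gives
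$$|A_{it}-A'_{it}|\le2\bar\kappa(S_i+S_t),\qquad i-n<t\le i,\quad t\ne0.$$
The entry at $t=0$ changes by at most $4\bar\kappa$, and only when $i<n$. Summing over $t$, we obtain for $i\ge1$
$$S_i\le4\bar\kappa\,\mathbb I\{i<n\}+4\vartheta\max\{S_t:t\ge1,\ i-n<t\le i\}.$$
All $S_i$ are at most $4\vartheta$. Taking suprema, first over $i\ge1$ and then over $i\ge rn$ for $r=1,2,\dots$, yields the deterministic bound
$$S_i\le8\bar\kappa(4\vartheta)^{\lfloor i/n\rfloor},\qquad i\ge1.$$

Given $f$ and its coupled version, the variable $u^\top(\xi_i-\xi_i')$ is centered Gaussian. For unit $u$ and $i\ge1$, its standard deviation is at most $S_i+\sqrt2|A'_{i0}|$. Hence
$$\phi_{i,q}\le C\sqrt q\,\bar\kappa(4\vartheta)^{\lfloor i/n\rfloor}.$$
Let $t\ge1$ and $r=\lfloor t/n\rfloor$. Since $4\vartheta\le n^{-\alpha}/2$,
$$\sum_{i\ge t}\phi_{i,q}\le C\sqrt q\,(4\vartheta)^{r+1}\le C\sqrt q\,2^{-r-1}n^{-\alpha}\le C\sqrt q\,(t+1)^{-\alpha}.$$
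Finally, $\phi_{0,q}\le C\sqrt q$ because the marginals are Gaussian. ∎

*Step 2: the regression models.* Given $\gamma,b\in\mathbb R^K$, take $y_i$ as the response and set
$$x_{i,1}=v_i,\qquad x_{i,k+1}=\gamma_kv_i+b_ky_i+\xi_{ik},\quad 1\le k\le K.$$
Any remaining covariates are independent standard Gaussians. In the *feedback model*, $\xi$ is given by Lemma 2. In the *independent model*, $\xi$ is i.i.d. standard Gaussian and independent of $f$.

In both models, define
$$\beta=\frac{(-\gamma^\top b,\ b^\top,\ 0)^\top}{1+|b|_2^2},\qquad\epsilon_i=y_i-x_i^\top\beta=\frac{y_i-b^\top\xi_i}{1+|b|_2^2}.$$
Then $z_i$ is Gaussian and $\mathrm E(x_i\epsilon_i)=0$. The sequence $z_i$ is white noise, because $\mathrm E(\xi\mid f)=0$ and $\mathrm EQ_{it}=0$.

Suppose that $|\gamma|_2\le2$ and $|b|_2\le1$. The map from $(v_i,\xi_i)$ to $(v_i,\gamma v_i+\xi_i)$ and its inverse both have norm at most 3. So the eigenvalues of $\Sigma$ lie in $[1/9,10]$. Also, $z_i$ is a bounded linear image of $(f_i,\xi_i)$ and the remaining covariates. Conditions 1 and 2 therefore hold.

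*Step 3: sparse priors that imitate a shift.* We use moment matching, a method due to Lepski et al. (1999); see also Cai and Low (2011). Put
$$\bar b=\frac1{4\sqrt n},\qquad\pi=\frac{H\sqrt n}{8K}\le1,\qquad D=\lceil\ell\rceil.$$
Let $U$ be the uniform law on $[-\bar b,\bar b]$, and let $\Pi_0=(1-\pi)\delta_0+\pi U$.

**Lemma 3.** *If $|\theta|\le\pi\bar b/(6D^4)$, there is a probability measure $\Pi_\theta$ on $[-\bar b,\bar b]$ with mass $1-\pi$ at zero and the same first $D$ moments as $\Pi_0*\delta_\theta$.*

*Proof.* Let $P_r$ be the Legendre polynomials, and define
$$m_r=\int\{P_r((b+\theta)/\bar b)-P_r(b/\bar b)\}\,d\Pi_0(b).$$
On $[-1,1]$ we have $|P_r|\le1$, and Markov's polynomial inequality bounds the $t$-th derivative of $P_r$ by $r^{2t}$. Taylor expansion gives, for $r\le D$,
$$|m_r|\le e^{D^2|\theta|/\bar b}-1\le2D^2|\theta|/\bar b.$$
The function $g(b)=\sum_{r=1}^D(2r+1)m_rP_r(b/\bar b)$ thus satisfies $|g|\le\pi$ on $[-\bar b,\bar b]$, and $\int g\,dU=0$. By orthogonality, $d\Pi_\theta=d\Pi_0+g\,dU$ has the required properties. ∎

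Draw the $\gamma_k$ independently from $N(0,1/K)$. Gaussian priors for dense nuisance vectors also appear in Bradic et al. (2019). Set
$$\theta_k=\Delta\gamma_k\,\mathbb I\{|\gamma_k|\le\ell/\sqrt K\}.$$
By (S4), $|\theta_k|\le H/(\ell^5K)$. Since $\pi\bar b=H/(32K)$, Lemma 3 applies. Define three mixtures, each with independent pairs $(\gamma_k,b_k)$:

- $\mathbb P_0$ is the feedback model, with $b_k\sim\Pi_0$ independent of $\gamma_k$.
- $\mathbb P_1$ is the independent model, with $b_k\mid\gamma_k\sim\Pi_{\theta_k}$.
- $\mathbb P_*$ is the independent model, with $b_k=b_k^0+\Delta\gamma_k$ and $b_k^0\sim\Pi_0$ independent of $\gamma_k$.

The mixture $\mathbb P_*$ serves only as an intermediate law.

*Step 4: the mixtures are indistinguishable.* The vectors $v=(v_1,\dots,v_n)^\top$ and $y=(y_1,\dots,y_n)^\top$ have the same law under all three mixtures. Condition on them. We may assume that $|v|_\infty\le\ell$, $|y|_\infty\le\ell$ and $|y|_2\le2\sqrt n$, since this has probability tending to one. The $K$ nuisance columns of the design are then independent.

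To compare $\mathbb P_0$ with $\mathbb P_*$, condition also on $b$ and $b^0$, respectively, which have the same law. Corresponding columns are Gaussian with the same mean. Their covariance matrices are
$$V_0=\mathrm I+vv^\top/K+(Q_{it})_{i,t\le n},\qquad V_*=\mathrm I+(v+\Delta y)(v+\Delta y)^\top/K.$$
By the definition of $Q$, the difference $V_*-V_0$ is diagonal, with entries bounded by $\bar\kappa$. Since $V_*\succeq\mathrm I$, the Kullback–Leibler divergence for one column is at most $n\bar\kappa^2$. The total is at most $Kn\bar\kappa^2\le36\ell^{-8}$. Hence $\mathrm{TV}(\mathbb P_0,\mathbb P_*)\to0$.

To compare $\mathbb P_*$ with $\mathbb P_1$, condition instead on $\gamma$. With probability tending to one, $\theta_k=\Delta\gamma_k$ for all $k$. After subtracting $\gamma_kv$, the column depends on $b_k$ only through its projection on $y/|y|_2$. That projection has law $N(b_k|y|_2,1)$.

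The two laws of $b_k|y|_2$ are supported in $[-1,1]$ and share their first $D$ moments. Let $F_*,F_1$ be the resulting mixture densities, and let $\varphi$ be the standard normal density. The Hermite expansion gives
$$\int\frac{(F_*-F_1)^2}{\varphi}\le\sum_{r>D}\frac4{r!}.$$
By the Cauchy–Schwarz inequality, the total variation over all columns is at most $CK/\sqrt{D!}$, which tends to zero. Therefore $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\to0$.

*Step 5: the coefficients are separated.* Under both $\mathbb P_0$ and $\mathbb P_1$, the count $|b|_0$ is binomial with mean $H\sqrt n/8\to\infty$. So the event
$$\mathcal G=\{|\gamma|_2\le2,\ |\gamma|_\infty\le1,\ |b|_0\le H\sqrt n/4\}$$
has probability tending to one. On $\mathcal G$,
$$|b|_1\le H/16,\qquad|b|_2^2\le n^{-1/2},\qquad|\beta|_0\le1+s/4\le s,\qquad|\beta|_1\le2|b|_1\le h.$$
Thus the sampled law belongs to the class in the theorem.

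Under either mixture, the variance of $\gamma^\top b$ is at most $\bar b^2=o(\Delta^2)$. Its mean is zero under $\mathbb P_0$. Under $\mathbb P_1$ its mean is $\Delta\{1-o(1)\}$, because $\Pi_\theta$ has mean $\theta$. With probability tending to one, we therefore have $\beta_1\ge-\Delta/4$ under $\mathbb P_0$, and $\beta_1\le-3\Delta/4$ under $\mathbb P_1$.

An honest interval meets $[-\Delta/4,\infty)$ with $\mathbb P_0$-probability at least $1-a-o(1)$. By Step 4, the same holds under $\mathbb P_1$. It also meets $(-\infty,-3\Delta/4]$ with $\mathbb P_1$-probability at least $1-a-o(1)$. Hence
$$\mathbb P_1(\mathcal G\text{ holds and the length is at least }\Delta/2)\ge1-2a-o(1).$$
Some i.i.d. Gaussian law in the class thus has expected length at least $c\Delta=c\ell^{-6}\rho$. ∎

### S5. Proof of Theorem 3

Here $K=\min(p,\mu^{-2})\le\ell^{-2C_1}n^{1/2+\alpha}$. Take $C_1>C_*$ large, and then $C_2$ large. Condition (3.1) holds, and Theorem 2 gives
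$$\widehat\beta_j^{\rm db}-\beta_j=|I_0|^{-1}\sum_{i\in I_0}\psi_i+o_P(n^{-1/2}),\qquad\psi_i=u^{\circ\top}x_i\epsilon_i.$$

The process $\psi_i$ is centered. For each fixed $q$, its $q$-th moment is bounded, and its dependence measures have tail sums $O(t^{-\alpha})$. The bound $|\mathrm{Cov}(\psi_0,\psi_t)|\le\sum_i\delta_{i,2}\delta_{i+t,2}$ shows that its absolute autocovariances also have tail sums $O(t^{-\alpha})$. Its long-run variance $\sigma^2$ is at least $|u^\circ|_2^2/\Lambda\ge c$.

By (S1), replacing $\psi_i$ with $\psi_i^{[t]}$, where $t=\lceil\ell\rceil$, changes the normalized sum by $O(\ell^{-\alpha})$ in $L^2$. For centered $t$-dependent variables $Y_i$ whose sum has unit variance, the Kolmogorov distance to $N(0,1)$ is at most $Ct^2\sum\mathrm E|Y_i|^3$ (Chen and Shao, 2004). In our case this is $O(\ell^2n^{-1/2})$. Hence $\sqrt n(\widehat\beta_j^{\rm db}-\beta_j)/\sigma\to N(0,1)$.

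It remains to prove $\widehat\sigma^2-\sigma^2\to0$ in probability. First use $\psi_i$ in place of $\widehat\psi_i$. Applying (S1) to $\psi_i\psi_{i-t}$ shows that each sample autocovariance with $|t|\le\ell$ has $L^2$ error $O(n^{-1/2})$. The omitted lags contribute $O(\ell^{-\alpha})$. So this version of the estimator is consistent.

For the replacement error, the bounds in Section S2 give
$$d^\top\widehat\Sigma_{I_0}d\le\Lambda|d|_2^2+|d|_1\mathcal E_{I_0}(d)\le\ell^C\{K/n+(K/n)^{3/2}+K^2n^{-3/2-\alpha}\}\le\ell^{C-2C_1},$$
where $C$ does not depend on $C_1$. With probability tending to one, $|x_i|_\infty$, $|\epsilon_i|$ and $|u^{\circ\top}x_i|$ are at most $\ell^{\nu+1}$ for all $i\le n$. Moreover,
$$\widehat\psi_i-\psi_i=(d^\top x_i)\{\epsilon_i-x_i^\top(\widehat\beta-\beta)\}-(u^{\circ\top}x_i)\,x_i^\top(\widehat\beta-\beta).$$
For large $C_1,C_2$, the mean square of these differences over $I_0$ is therefore at most $\ell^{-4}$. By the Cauchy–Schwarz inequality, the replacement changes the variance estimator by $O_P(\ell^{-1})$. ∎

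### S6. Proof of Proposition 1

Run Steps 1 and 2 of Algorithm 1 on the auxiliary covariates, with $n_1$ in place of $n$ and
$$\mu=(\log n_1)^{C_*}n_1^{-(1+\alpha)/3}.$$
Condition (3.1) holds for that series. Put $u=\sum_{r=0}^Ru_r$. Since
$$e_j-\Sigma u=g_R+\sum_{r=0}^R(\widehat\Sigma_{I_r}-\Sigma)u_r,$$
Section S2 gives $|e_j-\Sigma u|_\infty\le5R\mu$ with probability tending to one. The geometric decay of $D_r$ gives $|u|_2\le C$ on the same event.

Let $\widehat\beta$ be the target Lasso, and estimate $\beta_j$ by $\widehat\beta_j+u^\top X^\top(y-X\widehat\beta)/n$, using the whole target sample. The error is
$$(e_j-\widehat\Sigma u)^\top(\widehat\beta-\beta)+u^\top\zeta.$$
The vector $u$ is independent of the target. Conditionally on $u$, Lemma 1(i) gives $|(\widehat\Sigma-\Sigma)u|_\infty\le C\lambda$, and (S2) gives $\|u^\top\zeta\|_2\le Cn^{-1/2}$. By (S3), the first term of the error is at most
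$$\ell^Cs\,n^{-1/2}\{n_1^{-(1+\alpha)/3}+n^{-1/2}\}.$$
The assumption on $s$ and Chebyshev's inequality finish the proof. ∎

## References

Adamek, R., Smeekes, S., and Wilms, I. (2023). Lasso inference for high-dimensional time series. *Journal of Econometrics*, 235:1114–1143.

Bickel, P. J., Ritov, Y., and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *The Annals of Statistics*, 37:1705–1732.

Bradic, J., Chernozhukov, V., Newey, W. K., and Zhu, Y. (2019). Minimax semiparametric learning with approximate sparsity. *arXiv:1912.12213*.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *The Annals of Statistics*, 45:615–646.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *The Annals of Statistics*, 39:1012–1041.

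Chen, L. H. Y. and Shao, Q.-M. (2004). Normal approximation under local dependence. *The Annals of Probability*, 32:1985–2028.

Chernozhukov, V., Härdle, W. K., Huang, C., and Wang, W. (2021). Lasso-driven inference in time and space. *The Annals of Statistics*, 49:1702–1735.

Deshpande, Y., Javanmard, A., and Mehrabi, M. (2019). Online debiasing for adaptively collected high-dimensional data with applications to time series analysis. *arXiv:1911.01040*.

Deshpande, Y., Mackey, L., Syrgkanis, V., and Taddy, M. (2018). Accurate inference for adaptive linear models. *International Conference on Machine Learning*.

Gross, D. (2011). Recovering low-rank matrices from few coefficients in any basis. *IEEE Transactions on Information Theory*, 57:1548–1566.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, 15:2869–2909.

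Javanmard, A. and Montanari, A. (2018). Debiasing the Lasso: optimal sample size for Gaussian designs. *The Annals of Statistics*, 46:2593–2622.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253.

Li, S., Cai, T. T., and Li, H. (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. *Journal of the Royal Statistical Society Series B*, 84:149–173.

Li, S., Zhang, L., Cai, T. T., and Li, H. (2024). Estimation and inference for high-dimensional generalized linear models with knowledge transfer. *Journal of the American Statistical Association*, 119:1274–1285.

Liu, W. and Lin, Z. (2009). Strong approximation for a class of stationary processes. *Stochastic Processes and their Applications*, 119:249–280.

Liu, Z., Jia, S., and Guo, X. (accepted). Statistical inference for high-dimensional time dependent linear models with knowledge transfer. *Statistica Sinica*, doi:10.5705/ss.202025.0335.

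Meng, X. and Li, Y. (2026). Fundamental limits of honest inference with heterogeneous transfer sources. *arXiv:2611.14684*.

Mikusheva, A. and Sølvsten, M. (2023). Linear regression with weak exogeneity. *arXiv:2308.08958*.

Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability*, 22:146–163.

Rockafellar, R. T. (1976). Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization*, 14:877–898.

Tian, Y. and Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. *Journal of the American Statistical Association*, 118:2684–2697.

van de Geer, S., Bühlmann, P., Ritov, Y., and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *The Annals of Statistics*, 42:1166–1202.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proceedings of the National Academy of Sciences*, 102:14150–14154.

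Yuan, P. and Guo, X. (2022). High-dimensional inference for linear model with correlated errors. *Metrika*, 85:21–52.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society Series B*, 76:217–242.
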